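# Multi-Scan Data Association on Typical Data: Slow Mixing and Noisy-Parity Hardness for Designed Priors of Bounded Density and Mean Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Russell and Sastry proved that Markov chain Monte Carlo data association (MCMCDA) approximates single-scan association probabilities in polynomial time. They also proved that its multi-scan version converges to the Bayesian solution, but gave no rate. We show that no polynomial rate holds in general, even for measurements drawn from the tracker's own model. We use planar constant-velocity dynamics, any fixed number $T\ge3$ of scans, and sufficiently small constant rates of missed detections, false alarms, births and deaths. The prior is a Gaussian mixture of our design, with $N$ components, bounded density and bounded mean speed. For one family of priors, MCMCDA misestimates a posterior probability by nearly $1/2$ for $\exp(N^{1/2-o(1)})$ steps, even when started from an exact posterior sample. This needs no complexity assumption. For a second family, the Bayesian filter decides whether a given target exists with accuracy $0.99$. If learning parity with noise is hard, no polynomial-time algorithm exceeds $0.51$, even with a perfect sensor.

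## I. Introduction

At each scan, a multiple-target tracker receives an unlabeled set of noisy positions. Some targets are missed, some reports are false, and targets come and go. The optimal Bayesian filter averages over every partition of the reports into tracks. Practical methods avoid this sum in different ways. Multiple hypothesis tracking retains a few partitions [2], joint probabilistic data association treats one scan at a time [3], and Markov chain Monte Carlo methods sample partitions [1], [4].

Oh, Russell and Sastry [1] proved that single-scan MCMCDA is a fully polynomial randomized approximation scheme. For multi-scan MCMCDA they proved convergence and reported good experimental performance. Its accuracy after polynomially many steps was left undetermined (see also [5]).

Finding the most probable multi-scan partition is NP-hard [6]. There are nevertheless two good reasons to expect an efficient approximation of the Bayesian filter.

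- *Typical data.* A reduction from an NP-hard problem chooses the measurements. A tracker only needs to handle measurements that its model is likely to produce.
- *Locality.* At bounded speed and density, each measurement competes with a few neighbors. The neighborhood tree of [1] exploits this. For related inference problems on grids, El Alaoui and Montanari [7] proved that local algorithms approach the optimal average accuracy once a small fraction of the labels is revealed.

This paper shows that these two properties together do not suffice. We design Gaussian mixture priors with $N$ components, bounded density and bounded mean speed. Everything else follows the planar linear-Gaussian model of [1], with any fixed $T\ge3$ and with sufficiently small constant rates of missed detections, false alarms, births and deaths. There are two main results.

The first concerns all algorithms, and assumes that learning parity with noise (LPN) is hard. The Bayesian filter decides whether a specified target exists with error at most $\delta$. Every polynomial-time algorithm has error at least $1/2-\delta$, even if it is given the exact unlabeled positions of all targets (Theorem 3). It follows that neither association probabilities nor posterior samples can be approximated efficiently (Corollary 1). If each scan is taken by a sufficiently large constant number of sensors, Theorem 3 allows any positive detection probability and any false alarm rate.

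The second result is unconditional. On typical data, MCMCDA misestimates a posterior probability by nearly $1/2$ for $\exp(N^{1/2-o(1)})$ steps, even from a stationary start (Theorem 4). This is stronger than slow mixing, which need not prevent good estimation [8]. Two scans are tractable, and on our scenes dynamic programming attains the exponent $1/2$ (Remarks 1 and 3).

The proofs pass through a result of independent interest. Assuming LPN, there is an inference problem on the square grid, with independent bits and local observations, in which one bit can be recovered statistically but not efficiently. The gap survives constant rates of observation errors and of revealed labels (Theorem 2). This is consistent with [7], whose guarantee averages over the vertices.

The closest hardness result we know is that of Applebaum, Ishai and Kushilevitz [9], who built spatially local one-way functions from random linear codes. Tracking imposes two further requirements, because its observations are corrupted and its hidden variables leak, both at constant rates. We meet them with concatenation, as in quantum fault tolerance with local gates [10], [11]. Harley and Koenig [12] recently obtained noise-resistant long-range entanglement in the plane along these lines. The correspondence between leakage and phase errors appears in [13]. We also borrow pairwise masking from [14], recursive protection against random leakage from [15], Shor's code [16], and the switching components of discrete tomography [17]. We prove all the properties of these constructions that we need.

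The results have limits. The priors are far from uniform, the constants are impractical, and the failure concerns one specified target. We claim nothing about uniform priors or about a constant fraction of the targets.

Section II defines the model and Section III states the hardness assumption. Section IV constructs the grid problems, and Section V converts them into tracking problems. The longer proofs are in the Appendix.

## II. Multiple-Target Tracking

### A. Problem Formulation

Scans are taken at times $t=1,\dots,T$, where $T\ge3$ is fixed. A target has position $r_t\in\mathbb R^2$ and velocity $\dot r_t\in\mathbb R^2$. Targets move independently according to

$$r_{t+1}=r_t+\dot r_t+\tfrac12w_t,\qquad \dot r_{t+1}=\dot r_t+w_t,\qquad w_t\sim\mathcal N(0,Q).\tag{1}$$

Between consecutive scans a target dies with probability $p_{\rm z}$. At each scan after the first, targets are born at Poisson rate $\lambda_{\rm b}$ per unit area of a rectangle $\mathcal R$. Their velocities are drawn independently from a fixed Gaussian law.

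Each scan is taken by $S$ independent sensors; the main case is $S=1$. A sensor detects each target with probability $p_{\rm d}$ and reports its position with $\mathcal N(0,R)$ noise. It also reports Poisson false alarms at rate $\lambda_{\rm f}$ per unit area of $\mathcal R$. We write $Y$ for all the measurements, and $\mathcal P=(\mathcal P_1,\dots,\mathcal P_T)$ for the exact unlabeled sets of target positions. Given $\mathcal P$, one can generate $Y$ efficiently.

A *scene* specifies $\mathcal R$ and the prior at the first scan. The *initial targets* consist of two independent parts:

1. a Poisson process with Gaussian mixture intensity $\sum_{e=1}^N\mu_e\,\mathcal N(m_e,\Sigma)$, as in [18];
2. one *tentative target* with state law $\mathcal N(m_0,\Sigma)$, which exists if a fair bit $\zeta$ equals one.

The matrices $Q,R,\Sigma$ are arbitrary, fixed and positive definite. A family of scenes is *bounded* if a single constant bounds the weights $\mu_e$, the mean speeds of the components, the number of mean positions in any unit square, and $\mathrm{area}(\mathcal R)/N$.

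Fix any $p_*\in(0,1]$. Our results hold under the condition

$$p_{\rm d}\ge p_*,\qquad \max\Big\{\frac{1-p_{\rm d}}S,\ \frac{\lambda_{\rm f}}S,\ p_{\rm z},\ \lambda_{\rm b}\Big\}\le\kappa,\tag{2}$$

where $\kappa>0$ does not depend on $N$.

Algorithms know the scene and the parameters, which are rational constants. They read polynomially many bits of each coordinate. Our reductions sample from finitely many fixed laws and their translates, and we suppress the exponentially small errors of doing so in finite precision.

### B. Bayesian Solutions and MCMCDA

Let $S=1$. As in [1], a partition $\omega$ divides $Y$ into false alarms and tracks. A track has at least two measurements and at most one per scan. Let $\omega^*$ be the true partition, in which a target detected only once counts as a false alarm. The posterior $\pi_Y$ is the law of $\omega^*$ given $Y$. Therefore

$$\omega\sim\pi_Y\quad\Longrightarrow\quad (Y,\omega)\text{ has the same law as }(Y,\omega^*).\tag{3}$$

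A Markov chain on partitions is *local* if it preserves $\pi_Y$ and each step removes at most two tracks and adds at most two. Its transition probabilities may depend arbitrarily on $Y$. All eight moves of multi-scan MCMCDA have this form. The pruning of long displacements used in [1] is treated in Remark 2.

## III. Learning Parity with Noise

An LPN instance is a pair $(\bar A,\bar A\bar s+\xi)$ over $\mathbb F_2$. Here $\bar A\in\mathbb F_2^{m\times n}$ and $\bar s\in\mathbb F_2^n$ are uniform, and $\xi$ has independent Bernoulli($\eta$) entries. We need the standard hardness assumption [19] only for linearly many samples.

**Assumption LPN:** There is a rational $\eta\in(0,1/2)$ such that, for every constant $C$ and $m=Cn$, every randomized polynomial-time algorithm recovers $\bar s$ with probability $n^{-\omega(1)}$.

We use the following theorem of Goldreich and Levin [20].

**Theorem 1:** Let $\bar s\in\mathbb F_2^n$ and $V$ be jointly distributed, and let $\bar a\in\mathbb F_2^n$ be uniform and independent of both. Suppose that an algorithm computes $\bar a\cdot\bar s$ from $(V,\bar a)$ with probability at least $1/2+\epsilon$. Then $\bar s$ can be recovered from $V$ with probability at least $1/\mathrm{poly}(n/\epsilon)$, using $\mathrm{poly}(n/\epsilon)$ time and calls to the algorithm.

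## IV. Parity Networks in the Plane

### A. Networks and Their Views

A *network* is a rectangular array of square tiles. Every side carries a bit, and adjacent tiles share the bit on their common side. Each tile specifies a subspace of $\mathbb F_2^4$, and is *satisfied* if its four bits lie in that subspace. Certain tiles are marked as *terminals* $0,\dots,m$. The value $x_i$ of terminal $i$ is the bit on its south side.

We express the constraint of each tile by a fixed system of homogeneous parity checks, using auxiliary bits private to the tile. By introducing copies and partial sums, we ensure the following. A check involves at most three bits, an auxiliary bit occurs in at most three checks, and a side bit occurs in at most one check of the tile. Let $x$ denote all side and auxiliary bits.

Each terminal $i\ge1$ also receives a noise bit $\xi_i$ and one more check, the *reading* $x_i+\xi_i$. The *variables of a tile* are its side bits, its auxiliary bits and its noise bit, if any. Let $z$ be the vector of values of all checks, including the readings.

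A random set $F$ of tiles is *$p$-stochastic* if $P(G\subset F)\le p^{|G|}$ for every fixed set $G$. We consider two ways of observing a network. In both, the noise bits are independent with a common rate.

- A *corrupted view* is a vector $\tilde z$ that agrees with $z$ outside the tiles of a $p$-stochastic set. The law of $x$ is arbitrary, as is the dependence among $x$, $\xi$ and the corruption.
- In the *leaky view*, $x$ is uniform and independent of $\xi$. A set $F$ contains each tile with probability $p$, independently of everything else. The view consists of $z$, $F$ and all variables of the tiles in $F$.

### B. Fault-Tolerant Expansion

A *codeword* is a $9\times9$ binary array with constant rows. For any $9\times9$ array $u$, let $\psi(u)$ be the sum modulo two of its row majorities. The map $\psi$ is linear on codewords, and it has two further properties:

- changing at most four entries of a codeword does not change $\psi$;
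- for any eight entries, some codeword with $\psi=1$ vanishes on them.

An *expansion* replaces every tile by a $b\times b$ block of tiles, and every terminal by a block containing one terminal. Each original side becomes 81 designated sides, called *ports*. We *decode* an assignment by applying $\psi$ to the ports of each original side.

**Lemma 1:** There are a constant $b$ and an expansion rule, depending only on the subspace and marking of each tile, with the following properties. Let $G$ be a set of tiles of the expansion. Let $G'$ contain every original tile whose block has three or more tiles in $G$.

(i) If an assignment satisfies all tiles outside $G$, its decoding satisfies all tiles outside $G'$. The two agree at every terminal whose block avoids $G$.

(ii) Suppose that an assignment satisfies the original network, vanishes on the sides of the tiles in $G'$, and vanishes at every terminal whose block meets $G$. Then some assignment satisfies the expansion, vanishes on the sides of the tiles in $G$, and has the same terminal values.

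Now expand $h$ times and put $B=b^2$. The final tiles have level $0$. A block of level $k$ has $B$ children of level $k-1$, and the blocks of level $h$ are the original tiles.

Given a set $F$ of final tiles, call a final tile *bad* if it belongs to $F$. Call a higher block bad if at least two of its children are bad. A terminal is *damaged* if some block containing it has a bad child.

**Lemma 2:** Let $F$ and $F'$ be sets of final tiles.

(i) If an assignment satisfies all tiles outside $F\cup F'$, its $h$-fold decoding satisfies every original tile that is bad for neither set. The two agree at every terminal damaged by neither set.

(ii) Suppose that no original tile is bad for $F$. Take an assignment that satisfies the original network and vanishes at the damaged terminals. Then some assignment satisfies the final network, has the same terminal values, and vanishes on all side and auxiliary bits of the tiles in $F$.

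(iii) If $F$ is $p$-stochastic and $B^2p\le1/2$, the set of bad original tiles is $2^{-2^h}$-stochastic. Each terminal is damaged with probability at most $2Bp$.

### C. Analysis

Let $h$ be the least integer with $2^h\ge3\log_2n$, so that $2^{-2^h}\le n^{-3}$. We use the $h$-fold expansions of two networks. Each expansion has $n^2(\log n)^{O(1)}$ tiles.

The network $\mathcal E_n$ is the expansion of an $n\times n$ array in which every tile requires its four bits to be equal. One tile is terminal $0$, and there are no other terminals.

The network $\mathcal A_n$ depends on a uniform binary matrix $A$ with rows $a_0,\dots,a_m\in\mathbb F_2^{2n}$, where $m=Cn$. Before expansion, it has $2n$ rows of $m+1$ tiles. The tile in column $i$ and row $k$ requires

$$\text{east}=\text{west},\qquad \text{north}=\text{south}+A_{ik}\cdot\text{west}.$$

The bottom row also requires $\text{south}=0$. On top is a further row of terminals, which leave their south bits free and force their other bits to zero. The satisfying assignments correspond to the vectors $s\in\mathbb F_2^{2n}$, and terminal $i$ has value $a_i\cdot s$.

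**Theorem 2:** Assume LPN with noise rate $\eta$. Let $\delta>0$, and let $\eta\le\eta_1\le\eta_2<1/2$ be efficiently computable constants. There is a constant $C$ such that the following hold for $\mathcal A_n$, for every sufficiently small rational $p>0$.

(i) With noise rate $\eta_2$, some function of $A$ and a corrupted view equals $x_0$ with probability at least $1-\delta$, for all large $n$.

(ii) With noise rate $\eta_1$, every randomized polynomial-time algorithm given $A$ and the leaky view finds $x_0$ with probability at most $1/2+\delta$, for all large $n$.

## V. Multi-Scan Data Association

We now turn a network into a scene. Its measurements will contain a corrupted view, while its exact positions will reveal essentially no more than a leaky view.

### A. The Scene of a Network

A *site* is a pair $(t,r)\in\{1,\dots,T\}\times\mathbb Z^2$. A *route* is an affine map $e:\{1,\dots,T\}\to\mathbb Z^2$. It *visits* the sites $(t,e(t))$, and $\mathbf 1_e$ is the indicator vector of these sites.

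**Step 1 (Anchors):** The bipartite graph of variables and checks has maximum degree at most three. Color its edges properly with $1,2,3$, using König's theorem. For each color missing at a check, attach a private dummy vertex by an edge of that color. The variables and dummies are called *anchors*.

An anchor $j$ belongs to one or two tiles. Choose one as its *home*, with array coordinates $g_j\in\mathbb Z^2$. Greedily assign labels $k_j\in\{1,\dots,J\}$ that are distinct within each tile, where $J$ is a constant. With $L=(T-1)!$ and $W=LT^3$, place anchor $j$ at

$$r_j=2W\big(3^{J+1}g_j+(3^{k_j},0)\big).\tag{4}$$

These positions are distinct. If $j$ is joined to check $c$ by color $t$, we call $v(j,c)=(t,r_j)$ a *check site* of $c$. Each check has three sites, and no two checks share one. Anchor $0$ is the variable $x_0$.

**Step 2 (Base routes):** Each variable $j$ gets a *stationary route* $e_j\equiv r_j$. Each check gets three *crossing routes*, one through each pair of its sites. These are the *base routes*, and they take values in $(W\mathbb Z)^2$. A scan is *active* for a base route if the route visits a check site at that scan.

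Crossing targets contribute an even amount to the total count at the three sites of a check. They preserve the parity of that total while hiding the separate counts. The next step prevents the other scans from revealing how many such targets there are.

**Step 3 (Bundles):** The *bundle* of a base route $e$ consists of routes $\tau\mapsto e(\tau)+(0,o(\tau))$ with two kinds of offsets $o$. The first kind are the constants $0,L,\dots,(T-1)L$. The second kind are

$$o_{t,I}(\tau)=LT^2(\tau-t)+\sum_{t'\in I}L\,\frac{\tau-t'}{t-t'},\tag{5}$$

one for each inactive scan $t$ and each $I\subset\{1,\dots,T\}\setminus\{t\}$. Coinciding routes are kept as separate copies. A stationary bundle is assigned to the home of its variable, and a crossing bundle to the tile of its check.

**Step 4 (Prior):** Fix a length scale $\ell$ and weights $M\ge\mu\ge1$. Route $e$ becomes a component with mean position $\ell e(1)$ and mean velocity $\ell(e(2)-e(1))$. The route $e_0$ carries only the tentative target. The stationary routes of the noise bits have weight $\mu$. All other routes have weight $M$ and are called *heavy*.

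The *cell* of $r\in\mathbb Z^2$ is the square of side $\ell$ centered at $\ell r$. Let $\mathcal R$ be the smallest axis-parallel rectangle containing the cells of all visited sites. Each tile has boundedly many routes, all lying within a bounded distance of its anchors. Hence these scenes form a bounded family, and $N$ is proportional to the number of tiles up to constant factors.

### B. Analysis

Write $[v]$ for the unit vector of a site $v$, and define

$$q_{(t,r)}=\sum_{i=0}^{T-1}(-1)^i\binom{T-1}{i}\big[(t,\,r+(0,iL))\big].$$

**Lemma 3:** (i) For each base route $e$, the vector $\sum_{t\text{ active}}q_{(t,e(t))}$ is an integer combination of the indicator vectors in its bundle, with coefficient one on $\mathbf 1_e$.

(ii) Only base routes visit check sites. A crossing route visits exactly two, both belonging to its own check. Only $e_j$ is at $r_j$ in each of the first three scans.

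Consider an initial target that survives all scans. Its deviations $r_t-\ell e(t)$ from its route have a centered Gaussian density $\gamma$ on $\mathbb R^{2T}$. The covariance $\Gamma$ is nonsingular and does not depend on $e$ or $\ell$. Fix a rational $\sigma^2\in(0,\lambda_{\min}(\Gamma)]$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_2)$. Since $\Gamma^{-1}\preceq\sigma^{-2}I$, there is a rational $\theta>0$ such that

$$\gamma\ge2\theta\,\varphi^{\otimes T}.\tag{6}$$

Set $\eta_1=(1-e^{-2\theta\mu})/2$ and $\eta_2=(1-e^{-2\mu})/2$. The constants in the next two lemmas do not depend on the network.

**Lemma 4:** Given $\mu$ and rational $p,\delta\in(0,1)$, there is an $M$ with the following property. For every $\ell$ and every $p_{\rm z}\le\delta/(2T)$, a polynomial-time simulator maps the network and its leaky view, with noise rate $\eta_1$, to position sets $\mathcal P'$. The laws of $(x_0,\mathcal P')$ and $(\zeta,\mathcal P)$ are within total variation distance $\delta$.

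A track is *stationary at $j$* if it has a measurement in the cell of $r_j$ in each of the first three scans.

**Lemma 5:** Given $\mu$, $M$ and $p>0$, there are $\ell$ and $\kappa>0$ with the following property under (2). Give each variable $j$ the parity of the number of initial targets on $e_j$. Then $x_0=\zeta$, the noise rate is $\eta_2$, and some function $\tilde z(Y)$ agrees with $z$ outside a $p$-stochastic set $F$.

Moreover, if $S=1$ and $j$ is a variable of a tile outside $F$, the targets whose tracks are stationary at $j$ are exactly the initial targets on $e_j$.

### C. Limits of All Efficient Trackers

**Theorem 3:** Assume LPN, and fix $T\ge3$ and $\delta\in(0,1/2)$. There are $\kappa>0$ and a bounded family of scenes with $N=n^2(\log n)^{O(1)}$, generated in randomized polynomial time, such that the following hold under (2).

(i) The Bayesian decision about $\zeta$ from $Y$ is wrong with probability at most $\delta$, for all large $n$.

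(ii) Every randomized polynomial-time algorithm given $Y$ and $\mathcal P$ is wrong about $\zeta$ with probability at least $1/2-\delta$, for all large $n$.

The probabilities are over the scene, the data and the algorithm.

*Proof:* We may take $\delta$ rational. Choose an integer $\mu$ with $\eta_1\ge\eta$. Take $C$ and $p\le\delta$ from Theorem 2, and then $M$ from Lemma 4, both with $\delta/2$ in place of $\delta$. Take $\ell$ and $\kappa\le\delta/(4T)$ from Lemma 5, and use the scene of $\mathcal A_n$.

Part (i) follows from Lemma 5 and Theorem 2(i), since the Bayesian decision minimizes the error probability. For (ii), apply the simulator to a leaky view, generate measurements from its output, and run the algorithm. By Theorem 2(ii) this succeeds with probability at most $1/2+\delta/2$. On real data the probability is larger by at most $\delta/2$. ∎

Let $\beta_j$ be the posterior probability that measurement $j$ comes from the tentative target.

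**Corollary 1:** Assume LPN, let $S=1$, and take the scenes and parameters of Theorem 3 with $\delta=1/50$. There is a constant $\epsilon>0$ such that every randomized polynomial-time algorithm fails at each of the following tasks for all large $n$:

(i) estimating all $\beta_j$ within additive error $\epsilon$, with probability at least $3/4$;

(ii) sampling a partition from a law whose expected total variation distance from $\pi_Y$ is at most $1/4$.

Part (ii) also holds for the purely Poisson prior in which the tentative target is replaced by a component of weight one.

**Remark 1:** Three scans are necessary. Let $T=2$ and $S=1$, and enumerate the measurements assigned to the tentative target. The remaining sum is over weighted bipartite matchings. After padding, it is a sum of polynomially many nonnegative permanents, which can be approximated in polynomial time [21].

### D. Limits of MCMCDA

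Let $X(\omega)$ indicate that $\omega$ contains a track that is stationary at anchor $0$.

**Theorem 4:** Fix $T\ge3$, $S=1$ and $\delta\in(0,1/8)$. There are $\kappa>0$ and an explicit bounded family of scenes with $N=n^2(\log n)^{O(1)}$ for which the following holds under (2), for all large $n$. Every local chain $\omega_0,\omega_1,\dots$ started from $\omega_0\sim\pi_Y$ satisfies

$$\mathbb E\big|\pi_Y(X=1)-\tfrac12\big|\le\delta,\qquad P\big(X(\omega_k)\ne X(\omega_0)\big)\le\delta\quad\text{for each }k\le2^n.\tag{7}$$

Consequently, the average of $X$ over any fixed nonempty set of steps up to $2^n$ estimates $\pi_Y(X=1)$ with expected error at least $1/2-2\delta$. With probability at least $1-8\delta$ over $Y$, the time to mix within total variation distance $1/4$ exceeds $2^n=\exp(N^{1/2-o(1)})$.

**Remark 2:** In [1], partitions are restricted by a speed limit $\bar v$ and a limit $\bar d$ on gaps between detections. Take $\bar d=T$ and $\bar v\ge\log N$. By the Gaussian tail bound and (3), the excluded posterior mass has expectation $o(1)$. With probability $1-o(1)$, the restricted posterior is therefore at most $2\pi_Y$. The proof of Theorem 4 then applies to the restricted chain with $3\delta$ in place of $\delta$.

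**Remark 3:** For $S=1$, both families admit posterior sampling, with expected total variation error $o(1)$, in time $\exp(O(\sqrt N\log N))$. Discard tracks of diameter greater than $\log N$, and sweep the measurements from left to right by dynamic programming. Record which later measurements are already used, and whether the tentative target has been assigned. The recorded measurements lie in a strip of width $\log N$, and with high probability every such strip contains $O(\sqrt N\log N)$ measurements. If LPN with linearly many samples requires time $2^{\Omega(n)}$ for inverse-polynomial success, our reduction extends Theorem 3(ii) to time $\exp(N^{1/2-o(1)})$, which matches this exponent.

## VI. Conclusions

The polynomial guarantee for single-scan MCMCDA does not extend to three scans with general Gaussian mixture priors. It fails on model-generated data in the plane, at bounded density and mean speed, with small constant error rates. For MCMCDA the failure is unconditional, and assuming LPN it applies to every polynomial-time tracker. A positive multi-scan theorem must therefore restrict the prior or the parameters further, or ask for less, such as accuracy on average over the targets. Whether efficient posterior sampling is always possible for spatially uniform priors is not settled here.

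## VII. Appendix

### A. Proof of Lemma 1

Fix a tile. Let $\mathcal C$ be the linear space of quadruples of codewords whose $\psi$-values satisfy the tile. For a terminal, append one coordinate equal to $\psi$ of the south codeword.

For each $\alpha\in\mathcal C^\perp$ and each unordered pair $\{j,k\}$ in its support, introduce a *link* bit $\rho^\alpha_{jk}$. Coordinate $j$ owns the equations

$$u_j+\sum_{k\in\mathrm{supp}(\alpha)\setminus\{j\}}\rho^\alpha_{jk}=0\qquad(\alpha\in\mathcal C^\perp,\ \alpha_j=1).\tag{8}$$

Two facts hold for every set $D$ of coordinates.

(a) *If the equations owned by coordinates outside $D$ hold, then $u$ agrees outside $D$ with an element of $\mathcal C$.* Summing (8) over the support of $\alpha$ gives $\alpha\cdot u=0$ whenever that support avoids $D$. These conditions define the projection of $\mathcal C$ onto the complement of $D$.

(b) *If $u\in\mathcal C$ vanishes on $D$, then (8) has a solution in which all links touching $D$ vanish.* For each $\alpha$, the bits $u_j$ on $\mathrm{supp}(\alpha)\setminus D$ sum to zero. Arrange these coordinates in a path, put the partial sums on its links, and set the other links to zero.

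Express the equations of each coordinate $j$ by a graph of degree at most three. Its edges carry bits, its nodes enforce equality or even parity, and its external edges are $u_j$ and the links at $j$. Join these graphs along the links.

Draw the result in a square array. Nodes occupy distinct tiles, edges follow paths of tiles, and two paths share a tile only at a common node or at a crossing. Unused sides are forced to zero. The edges $u_j$ end at the ports. The appended coordinate, if any, ends at the south side of an interior terminal tile, which leaves that bit free. There are finitely many tile types, so one size $b$ and one choice of port positions serve for all.

Charge every node and edge to its coordinate. A link is charged to one of its two ends, and the terminal tile to the appended coordinate. Each tile is then charged to at most two coordinates. If a block has at most two tiles in $G$, they are charged to a set $D$ with $|D|\le4$.

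For (i), consider a block outside $G'$. The graphs of the coordinates outside $D$ are satisfied, and a link between two of them has the same value at both ends. By (a), the port bits differ in at most four places from an element of $\mathcal C$. Their $\psi$-values therefore satisfy the original tile. If a block avoids $G$, then $D$ is empty, and its terminal carries the decoded south bit.

For (ii), consider an original side. If its bit is zero, give it the zero codeword. Otherwise its adjacent blocks lie outside $G'$, and their sets $D$ exclude at most eight entries. Give it a codeword with $\psi=1$ that vanishes on those entries.

Fill the blocks of $G'$ with zeros. In every other block we have chosen a vector $u\in\mathcal C$ that vanishes on $D$; for the appended coordinate this follows from the hypothesis on terminals. Apply (b), and set the graphs of the coordinates in $D$ identically to zero. All tiles are satisfied, and the tiles of $G$ carry only zeros. ∎

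### B. Proof of Lemma 2

A block that is bad for neither $F$ nor $F'$ has at most two children that are bad for one of them. Applying Lemma 1(i) from level $0$ upward proves (i). Applying Lemma 1(ii) from level $h$ downward proves (ii). The auxiliary bits of a tile whose sides vanish can be set to zero.

For (iii), a bad block of level $k$ contains a witness of $2^k$ tiles of $F$, found by repeatedly choosing two bad children. There are at most $(B^2)^{2^k-1}$ possible witnesses, and witnesses in different blocks are disjoint. By a union bound, the bad blocks of level $k$ form a $B^{-2}(B^2p)^{2^k}$-stochastic set. Taking $k=h$ gives the first claim. The probability that a given terminal is damaged is at most

$$\sum_{k\ge0}B\cdot B^{-2}(B^2p)^{2^k}\le2Bp.\qquad∎$$

### C. Proof of Theorem 2

Let $\Delta=1/2-\eta_2$, $C=\lceil4/\Delta^2\rceil$ and $\nu=\min\{\Delta/6,1/C\}$. Call $F$ *good* if no original tile is bad, terminal $0$ is undamaged, and at most $\nu m$ other terminals are damaged. This property does not depend on $A$. By Lemma 2(iii) and Markov's inequality, a $p$-stochastic set fails to be good with probability at most

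$$O(1/n)+2Bp(1+1/\nu).$$

This is at most $\delta/2$ for small $p$ and large $n$.

*Part (i).* An *explanation* of $\tilde z$ is a triple $(x',\xi',F')$ such that $F'$ is good, $|\xi'|\le(\eta_2+\nu)m$, and the check values agree with $\tilde z$ outside $F'$. The decoder returns $x_0'$ from any explanation. The true triple $(x,\xi,F)$ is an explanation with probability at least $1-\delta/2-o(1)$.

Suppose that it is, and take any other explanation. The assignment $x+x'$ satisfies all tiles outside $F\cup F'$. By Lemma 2(i), there is an $s$ such that $x_i+x_i'=a_i\cdot s$ at every terminal damaged by neither set. These terminals include terminal $0$. For the others, the readings agree, so $a_i\cdot s+\xi_i=\xi_i'$. Hence

$$\#\{i\ge1:a_i\cdot s+\xi_i=1\}\le(\eta_2+3\nu)m\le(1-\Delta)m/2.\tag{9}$$

For fixed $s\ne0$, the bits on the left are independent and uniform. By Hoeffding's inequality, some $s\ne0$ satisfies (9) with probability at most $2^{2n}e^{-m\Delta^2/2}=o(1)$. Otherwise $s=0$, and so $x'_0=x_0$.

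*Part (ii).* Suppose that an algorithm succeeds with probability greater than $1/2+\delta$ for infinitely many $n$. We are given LPN samples $(\bar a_i,\bar a_i\cdot\bar s+\xi_i)$ for $1\le i\le m$, and a uniform $\bar a_0$. Add independent noise to raise the rate to $\eta_1$. We predict $\bar a_0\cdot\bar s$ as follows.

Draw $F$ as in the leaky view, and give up if it is not good. Otherwise let $D$ be the set of damaged terminals, so that $0\notin D$ and $|D|\le n$. Draw the rows $a_i$ for $i\in D$ uniformly. Choose an injective linear map $E:\mathbb F_2^n\to\mathbb F_2^{2n}$ whose image is orthogonal to these rows. For $i\notin D$, draw $a_i$ uniformly subject to $E^{\mathsf T}a_i=\bar a_i$. Since $E^{\mathsf T}$ is surjective, $A$ is uniform.

Put $s=E\bar s$. Then $a_i\cdot s=0$ for $i\in D$. Lemma 2(ii) gives a satisfying assignment $\chi$ that vanishes on the tiles of $F$ and has terminal values $a_i\cdot s$. Draw $x^\circ$ uniformly and define $x=x^\circ+\chi$. Then $x$ is uniform and independent of $(A,F,\xi)$.

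We can compute the leaky view of $x$ without knowing $\chi$:

- The checks other than the readings, and the leaked bits of $x$, are those of $x^\circ$.
- For $i\in D$, replace $\xi_i$ by a fresh noise bit. The reading is $x_i^\circ+\xi_i$. Only these noise bits can leak.
- For $i\ge1$ outside $D$, the reading is $x_i^\circ$ plus the $i$-th LPN label.

Run the algorithm and add $x_0^\circ$ to its answer. Since $x_0=x_0^\circ+\bar a_0\cdot\bar s$, the prediction is correct with probability at least $1/2+\delta/2$. By Theorem 1, this contradicts Assumption LPN. ∎

### D. Proof of Lemma 3

Give the constant offset $iL$ the coefficient $(-1)^i\binom{T-1}{i}$. The resulting combination is $\sum_{t=1}^Tq_{(t,e(t))}$.

Now fix an inactive scan $t$, and give the offset $o_{t,I}$ the coefficient $(-1)^{|I|}$. At scan $t$ this offset equals $|I|L$, so the contribution there is $q_{(t,e(t))}$. At a scan $t'\ne t$, adding $t'$ to $I$ or removing it changes the sign but not the position, so the contribution vanishes. Subtracting these combinations for all inactive $t$ proves (i).

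All offsets are integers of absolute value less than $W$. The sum in (5) has absolute value at most $L(T-1)^2<LT^2$, so $o_{t,I}(\tau)\ne0$ for $\tau\ne t$. A route that is not a base route thus meets $(W\mathbb Z)^2$ at most once, and only by meeting its base route at an inactive scan. In particular, it visits no check site.

Suppose that a crossing route were at anchors $j,j',j''$ at scans $1,2,3$. Then $r_j+r_{j''}=2r_{j'}$. By (4),

$$3^{k_j}+3^{k_{j''}}\equiv2\cdot3^{k_{j'}}\pmod{3^{J+1}}.$$

Both sides lie strictly between $0$ and $3^{J+1}$, so they are equal, which forces all three labels to agree. This is impossible, because two of these anchors are distinct and belong to one tile. Check sites occur only in the first three scans, so (ii) follows. ∎

### E. Proof of Lemma 4

*Ideal targets.* An initial target survives all scans with probability at least $1/2$. By (6), the law of its trajectory is a mixture with a component of weight $\theta$ in which it survives and its $T$ deviations are independent with density $\varphi$. Call targets from this component *ideal*.

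By Poisson splitting, the numbers $K_e$ of ideal targets on the Poisson routes are independent, with means $\theta\mu_e$. The remaining Poisson targets and the births are independent of the ideal targets and of $\zeta$. The simulator generates them directly.

*The tentative target.* We show that treating it as ideal changes the law of $(\zeta,\mathcal P)$ by at most $\delta$. It dies with probability at most $\delta/2$. Condition on its existence and survival, and on all $K_e$.

Let $n_t$ be the number of ideal Poisson targets whose routes visit $(t,r_0)$. A heavy route visits this site: a crossing route if $t$ is active for $e_0$, and the route with offset $o_{t,\emptyset}$ otherwise. Thus $\min_tn_t\to\infty$ in probability as $M\to\infty$.

Consider the $T$ unordered sets of $n_t+1$ deviations at these sites. Their likelihood ratio, true against ideal, is the average of $f=\gamma/\varphi^{\otimes T}$ over all choices of one point from each set. Under the ideal law, $f$ has mean one, and terms with no common point are independent. The corresponding average of $\min(f,a)$ therefore has variance at most $a^2\sum_t(n_t+1)^{-1}$. The truncation changes the average by $\mathbb E(f-a)_+$ in $L^1$.

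Letting $M$ and then $a$ grow shows that the likelihood ratio tends to one in $L^1$. For large $M$, the replacement costs at most a further $\delta/2$.

Put $K_{e_0}=\zeta$. It remains to simulate the vector of ideal counts $O=\sum_eK_e\mathbf 1_e$. Given $O$, the simulator places $O_{(t,r)}$ independent $\mathcal N(\ell r,\sigma^2I_2)$ points at scan $t$, for each site $(t,r)$.

*Decomposition into tiles.* Set $x_0=\zeta$, and let the other entries of $x$ be fresh uniform bits, independent of all counts. Let $\xi_i$ be the parity of the ideal count on the stationary route of the $i$-th noise bit. Then $(x,\xi)$ has the law required by the leaky view, with noise rate $\eta_1$.

For a variable $j$, write $\bar q_j=\sum_{c\ni j}q_{v(j,c)}$. For a tile $g$, define

$$U_g=\sum_{e\text{ assigned to }g}K_e\mathbf 1_e-\sum_{j\text{ with home }g}x_j\bar q_j+\sum_{c\text{ in }g}\ \sum_{j\in c}x_jq_{v(j,c)},$$

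where the sums over $j$ omit the noise bits. The last two terms cancel when summed over all tiles, so $O=\sum_gU_g$. Given $(x,\xi)$, the vectors $U_g$ are independent, and the law of $U_g$ depends only on the variables of $g$.

Let $Z_g$ be the sum of $K_e\mathbf 1_e$ over the heavy routes assigned to $g$. Let $\Lambda_g$ be the integer span of their indicator vectors. Lemma 3 gives the following congruences modulo $\Lambda_g$.

- If $j$ has home $g$ and $e_j$ is heavy, then $\bar q_j\equiv0$.
- If $j$ has home $g$ and is a noise bit or anchor $0$, then $\bar q_j\equiv\mathbf 1_{e_j}$.
- If $v\ne v'$ are sites of one check in $g$, then $q_v+q_{v'}\equiv0$. Combining the three pairs gives $2q_v\equiv0$ and $q_v\equiv q_{v'}$.

Writing $v_c$ for the site of $c$ at scan $1$, we obtain

$$U_g-Z_g\equiv\sum_{c\text{ in }g}z_c\,q_{v_c}\pmod{\Lambda_g}.\tag{10}$$

*Simulation.* Shifting a Poisson($\theta M$) variable by one changes its law by $o(1)$ in total variation as $M\to\infty$. The same is therefore true when $Z_g$ is shifted by any fixed element of $\Lambda_g$.

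The vector $Z_g$ is independent of $(x,\xi,U_g-Z_g)$. Given the variables of $g$, the law of $U_g-Z_g$ does not depend on $M$. By (10) and dominated convergence, the conditional law of $U_g$ is within $o(1)$ of the law of $Z_g+\sum_cz_cq_{v_c}$. The bound is uniform, because up to translation there are finitely many configurations of a tile, its routes and its variables.

Fix the check values in $g$. Take the pointwise minimum of the conditional laws of $U_g$ over the boundedly many values of its variables that produce them. For large $M$, this minimum has mass at least $1-p$. Each conditional law can thus be written as

$$(1-p)\,\mathsf P_{\rm common}+p\,\mathsf P_{\rm rest},$$

where $\mathsf P_{\rm common}$ depends only on the check values and $\mathsf P_{\rm rest}$ depends on the variables of $g$.

The simulator draws $U_g$ from $\mathsf P_{\rm common}$ if $g\notin F$, and from $\mathsf P_{\rm rest}$ if $g\in F$. The leaky view supplies what is needed in both cases. The events $g\in F$ are independent of one another and of $(x,\xi)$, so $\sum_gU_g$ has the correct conditional law given $(x,\xi)$. ∎

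### F. Proof of Lemma 5

Let $v=(t,r)$ be an anchor site, meaning that $t\le3$ and $r$ is the position of an anchor. Let $O_v^*$ count the initial targets whose routes visit $v$. Let $n_v$ count the measurements in the cell of $r$ at scan $t$. Define

$$\hat O_v=\frac{n_v/S-\lambda_{\rm f}\ell^2}{p_{\rm d}}.$$

Let $\tilde z_c$ be the parity of the sum of the rounded values $\hat O_v$ over the three sites of $c$. By Lemma 3(ii), the corresponding sum of the $O_v^*$ has parity $z_c$.

For a target $k$ and any site $v$ in the first three scans, let $n_v(k)$ count its measurements in that cell at that scan. Put

$$d_v(k)=\frac{n_v(k)}{Sp_{\rm d}}-\mathbb I(k\text{ is initial and its route visits }v).$$

At an anchor site, $\hat O_v-O_v^*=\sum_kd_v(k)+c_v$. The false alarm term $c_v$ has mean zero and variance $\lambda_{\rm f}\ell^2/(Sp_{\rm d}^2)$.

Suppose that an initial target is detected $D$ times at scan $t$, of which $D'$ fall outside the cell of its route. Then

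$$\sum_r|d_{(t,r)}(k)|\le\Big|\frac D{Sp_{\rm d}}-1\Big|+\frac{2D'}{Sp_{\rm d}}.$$

The expectation is at most

$$\epsilon_1=2p_{\rm z}+\sqrt{\frac{1-p_{\rm d}}{Sp_{\rm d}}}+2\rho(\ell),$$

where $\rho(\ell)$ bounds the Gaussian probability of leaving the cell and tends to zero as $\ell\to\infty$.

For a target on route $e$, the law of $d_{(t,r)}(k)$ depends only on $t$ and $r-e(t)$. At most a constant number $J'$ of routes visit any site. Births contribute at most $3\lambda_{\rm b}\ell^2$ in expectation. Hence

$$\mathbb E\sum_k|d_v(k)|\le J'M\epsilon_1+3\lambda_{\rm b}\ell^2.\tag{11}$$

Let $f_g(k)$ be the sum of $|d_v(k)|$ over the anchor sites of tile $g$, and put $\Delta_g=\sum_kf_g(k)$. An anchor belongs to at most two tiles, so $\sum_gf_g(k)\le H:=6(1+1/p_*)$. By (11), we can make $\epsilon_2:=\sup_g\mathbb E\Delta_g$ arbitrarily small, by taking $\ell$ large and then $\kappa$ small.

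For $a>0$ and $0\le f\le H$, convexity gives $e^{af}-1\le e^{aH}f$. Apply the exponential formula for Poisson processes to the Poisson targets, and the inequality $1+y\le e^y$ to the tentative target. For any set $G$ of tiles, this yields

$$P\big(\Delta_g\ge\tfrac14\text{ for all }g\in G\big)\le e^{-a|G|/4}\,\mathbb E\exp\Big(a\sum_{g\in G}\Delta_g\Big)\le\exp\big(|G|(\epsilon_2e^{aH}-a/4)\big).$$

Choose $a$ with $e^{1-a/4}\le p/2$, and then arrange $\epsilon_2\le e^{-aH}$. The set $F_1=\{g:\Delta_g\ge1/4\}$ is now $(p/2)$-stochastic.

Let $F_2$ contain the tiles having a check with $|c_v|\ge1/4$ at one of its sites. These events are independent across tiles and independent of $F_1$. By Chebyshev's inequality, each has probability at most $p/2$ when $\kappa$ is small. Summing over the ways of dividing $G$ between $F_1$ and $F_2$ shows that $F=F_1\cup F_2$ is $p$-stochastic. At the check sites of a tile outside $F$ we have $|\hat O_v-O_v^*|<1/2$, so $\tilde z=z$ there.

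Finally, let $S=1$. Suppose that a target is on $e_j$ without being stationary at $j$, or is stationary at $j$ without being on $e_j$. By Lemma 3(ii), it has $|d_{(t,r_j)}(k)|\ge1$ for some $t\le3$. Every tile containing $j$ then belongs to $F_1$. ∎

The same proof applies when $e_0$ carries a Poisson component of weight one, with $x_0$ the parity of its count.

### G. Proof of Corollary 1

Recall that $p\le\delta=1/50$. Let $\hat\zeta(Y)$ be the Bayesian decision. Let $E$ be the event that the tentative target produces a measurement in the cell of $r_0$ at scan $3$. By Lemma 5, $P(\mathbb I_E\ne\zeta)\le\delta$. Therefore

$$\mathbb E\,|P(E\mid Y)-\hat\zeta|=P(\mathbb I_E\ne\hat\zeta)\le2\delta,$$

and $|P(E\mid Y)-\hat\zeta|<1/4$ with probability at least $1-8\delta$.

Now $P(E\mid Y)$ is the sum of $\beta_j$ over the measurements in that cell at scan $3$. Their number has bounded mean. For small $\epsilon$, it is at most $1/(4\epsilon)$ with probability at least $1-\delta$. Summing the estimates in (i) and rounding would then recover $\zeta$ with probability at least $3/4-10\delta=0.55$. This contradicts Theorem 3(ii).

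For (ii), let $x_0(\omega)$ be the parity of the number of tracks stationary at anchor $0$. Under either prior, some function of $Y$ equals $x_0$ except with probability $\delta$. It equals $x_0(\omega^*)$ except with probability $2\delta$. By (3), the sampler would therefore recover $x_0$ with error at most $1/4+3\delta=0.31$. For the original prior, this contradicts Theorem 3(ii).

For the Poisson prior, condition on $e_0$ carrying at most one target. This event has probability $2/e$, and the conditional model is the original one. The conditional error is at most $0.31e/2<0.43$, which is again a contradiction. ∎

### H. Proof of Theorem 4

Use the scene of $\mathcal E_n$, with $\mu=1$. Choose a rational $p$ with $B^2p\le1/2$ and $(4B+2)p\le\delta/4$. Choose $M$, $\ell$ and $\kappa$ so that Lemma 5 holds and Lemma 4 holds with error at most $\delta/4$.

Call a set $F$ *clean* if no original tile is bad and terminal $0$ is undamaged. By Lemma 2(iii), a $p$-stochastic set is clean except with probability $2Bp+1/n$.

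*The posterior is balanced.* Suppose that the set $F$ of the leaky view is clean. Lemma 2(ii) lifts the all-ones assignment to a satisfying assignment $\chi$ that vanishes on the tiles of $F$ and has $\chi_0=1$. The map $x\mapsto x+\chi$ preserves the uniform law and the view, and it flips $x_0$. Thus $x_0$ is uniform given such a view.

By Lemma 4, no function of $Y$ equals $\zeta$ with probability greater than $1/2+2Bp+1/n+\delta/4$. By Lemma 5, $X(\omega^*)=\zeta$ except with probability $p$. The best probability of guessing $X(\omega^*)$ from $Y$ is $1/2+\mathbb E|\pi_Y(X=1)-1/2|$. This proves the first inequality in (7).

*The chain retains its initial value.* For a partition $\omega$, let $x_j(\omega)$ be the parity of the number of its tracks that are stationary at $j$. Let $F(\omega)$ contain the tiles in which some check value of $x(\omega)$ differs from $\tilde z(Y)$.

By Lemma 5, $F(\omega^*)$ is contained in a $p$-stochastic set. By (3), every $F(\omega_k)$ is therefore $p$-stochastic. Let $G_k$ be its set of bad original tiles, and put $i=\lceil n/4\rceil$. Lemma 2(iii) gives

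$$P(|G_k|\ge n/4)\le\binom{n^2}{i}n^{-3i}\le n^{-n/4}.$$

With probability $1-o(1)$, we thus have $|G_k|<n/4$ for all $k\le2^n$ simultaneously. Assume this event.

Let $u_k$ be the $h$-fold decoding of $x(\omega_0)+x(\omega_k)$. By Lemma 2(i), $u_k$ satisfies every equality tile outside $G_0\cup G_k$. Some row and some column of the original array avoid this set. The assignment is constant along each such row and column, and each such row meets each such column. They therefore share one value $s_k$. Since $u_0=0$, we have $s_0=0$.

One step of a local chain changes at most four entries of $x(\omega)$. Different original sides are decoded from disjoint sets of bits, so $u_k$ and $u_{k+1}$ differ on at most four sides. Some row avoids $G_0\cup G_k\cup G_{k+1}$. It has more than four sides, and it carries $s_k$ in $u_k$ and $s_{k+1}$ in $u_{k+1}$. Hence $s_{k+1}=s_k$, and $s_k=0$ for all $k\le2^n$.

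Now fix $k$, and suppose also that $F(\omega_0)$ and $F(\omega_k)$ are clean. Then $u_k$ vanishes identically, and Lemma 2(i) gives $x_0(\omega_k)=x_0(\omega_0)$. By Lemma 5 and (3), $X$ and $x_0$ agree at each of these two partitions except with probability $p$. Thus

$$P\big(X(\omega_k)\ne X(\omega_0)\big)\le(4B+2)p+o(1)\le\delta,$$

which is the second inequality in (7).

*Consequences.* Any average $\hat X$ as in the theorem satisfies $\mathbb E|\hat X-X(\omega_0)|\le\delta$. Since $|X(\omega_0)-1/2|=1/2$, the triangle inequality gives

$$\mathbb E\,|\hat X-\pi_Y(X=1)|\ge\tfrac12-2\delta.$$

Finally, suppose that for a given $Y$ the chain is within distance $1/4$ of $\pi_Y$ after $k=2^n$ steps from every initial state. Then

$$P\big(X(\omega_k)\ne X(\omega_0)\mid Y\big)+\big|\pi_Y(X=1)-\tfrac12\big|\ge\tfrac14.$$

By (7), the left side has expectation at most $2\delta$. Such data therefore have probability at most $8\delta$. ∎
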